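\documentclass[review]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\begin{frontmatter}

\title{Learnability of Regression Models under the Mean Absolute Percentage Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the classes of regression models that can be learned under the
Mean Absolute Percentage Error (MAPE) when the input distribution is arbitrary
and the positive target has no lower or upper bound. Only a conditional moment
bound on the relative noise is assumed. A class is learnable if and only if two
combinatorial quantities are finite at every scale: a shattering dimension, and
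a star index that the Vapnik-Chervonenkis dimension does not control. They
determine the sample complexity up to a polynomial. Learning is achieved by
clipping at a level that depends on the data and on the input. For generalized
linear models in $d$ variables, the sample complexity is $e^{\Theta(d)}$ with
the identity link, $e^{d^{1/3+o(1)}}$ with the logarithmic link and polynomial
with the inverse link. A network with one hidden neuron cannot be learned, even
without noise.
\end{abstract}

\begin{keyword}
Mean Absolute Percentage Error; Learnability; Sample Complexity; Star Number;
Generalized Linear Models.
\end{keyword}

\end{frontmatter}

\section{Introduction}
For bounded targets and the absolute or squared error, it is known which classes
of regression models can be learned from a number of noisy examples that does
not depend on the distribution. They are the classes whose fat-shattering
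dimension is finite at every scale \cite{ABCH,BLW}. Many forecasts are judged
instead by the Mean Absolute Percentage Error (MAPE), the expectation of
$|h(X)-Y|/Y$. This measure has no unit, so that prices or demands of very
different magnitudes can be pooled. In that situation the loss is unbounded, and
one rare small target can decide the risk.

De Myttenaere, Golden, Le Grand and Rossi \cite{MGLR} proved that passing from
the absolute error to the MAPE does not increase the Vapnik-Chervonenkis (VC)
dimension, and that Empirical Risk Minimization (ERM) is consistent when the
target stays above a constant $Y_L>0$. Their deviation bounds deteriorate as
$Y_L$ goes to zero. They ask whether this hypothesis can be removed, and point
out that the clipping used for the squared error does not carry over. We answer
the finite sample form of their question: we determine all the classes that
admit a guarantee independent of the range of the target, and we give the
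appropriate form of clipping.

General bounds for unbounded losses \cite{CGM,Mendelson,GM} impose moment,
small-ball or related conditions on all the models of the class, and thereby
restrict the input distribution. For the squared error and linear models,
Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{MVZ} leave the inputs free
and bound only a conditional second moment of the target. Our setting is a
scale-free analogue of theirs. Without noise, learnability has been
characterized for bounded losses \cite{AHKKV}, and consistency for unbounded
metric losses \cite{THK}; the MAPE is neither bounded nor a metric. Relative
errors have been studied through parametric asymptotics \cite{CGLY} and through
the analytic properties of the loss \cite{HC}. They also appear in the model of
\cite{BH}, which discards a small fraction of the inputs. To our knowledge, no
characterization of learnability is available for the MAPE itself.

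Section \ref{sec:setting} defines the learning problem. Section
\ref{sec:obstructions} introduces two measures of complexity and proves that
each gives a lower bound on the sample size. One of them, the star index, adapts
an idea from active learning and has no counterpart in bounded regression.
Section \ref{sec:clipping} builds a clipping level from the data. Section
\ref{sec:learnability} contains the main result: a class is learnable exactly
when both measures are finite. It also shows that, for classes of finite
VC-dimension, clipped ERM needs a sample size that is nearly linear in the star
index. Finally, Section \ref{sec:glm} treats standard models. The three usual
link functions for positive targets all have VC-dimension of order $d$, yet
their sample complexities under the MAPE are $e^{\Theta(d)}$,
$e^{d^{1/3+o(1)}}$ and polynomial in $d$.

\section{Setting and notations}\label{sec:setting}
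The data are independent copies of a pair $(X,Y)$ with values in
$\mathcal{X}\times(0,\infty)$, and $\mu$ is the law of $X$. The MAPE-risk of a
function $h:\mathcal{X}\to\R$ is
\[
L(h)=\E\left(\frac{|h(X)-Y|}{Y}\right).
\]
We fix a class $G$ of real functions on $\mathcal{X}$, called models, of which
at least one takes a positive value. As is customary, we take for granted the
measurability of the envelopes, suprema and rules built from $G$. The lower
bounds use only finitely supported distributions. The letters $C$ and $C_0$
denote absolute constants.

For $K\geq1$, we write $a\sim_K b$ when $a>0$, $b>0$ and $1/K\leq a/b\leq K$.
Notice that $a\sim_K b$ and $b\sim_{K'}c$ imply $a\sim_{KK'}c$. We abbreviate
$\mu\{x: f(x)\not\sim_K g(x)\}$ to $\mu(f\not\sim_K g)$.

Some link between the target and the models is needed. Suppose that $G$ consists
of the constants $1$ and $2$. If $Y=2$ almost surely, a rule must predict about
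$2$. Now let $Y$ take a value $\eta$ with a probability $p$ too small to be
noticed in the sample. Predicting $2$ then costs about $p/\eta$ more than
predicting $1$, which is arbitrarily large. We therefore bound the noise, in a
way that does not refer to any scale.

\begin{definition}
A model $g$ is \textbf{$K$-admissible} for $(X,Y)$ if, almost surely, $g(X)>0$
and
\[
\E(W^2\mid X)\leq K^2,\qquad\text{where }
W=\max\left(\frac{Y}{g(X)},\frac{g(X)}{Y}\right).
\]
\end{definition}
This covers $Y=g(X)\xi$ with bounded or log-normal noise $\xi$. The noise need
not be centered and its law may depend on $X$. Nothing is assumed about $\mu$ or
about the risk of the other models. By the inequalities of Markov and Jensen, a
$K$-admissible $g$ satisfies
\begin{equation}\label{eq:noise}
\PP\big(Y\sim_{2K}g(X)\mid X\big)\geq\frac34,\qquad
\frac1K\leq\E\left(\frac{g(X)}{Y}\,\Big|\,X\right)\leq K .
\end{equation}
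The triangle inequality then gives, for every function $h$,
\begin{equation}\label{eq:excess}
L(h)\leq L(g)+K\,\E\left|\frac{h(X)}{g(X)}-1\right|.
\end{equation}

A \textbf{rule} maps a sample, possibly at random, to a function $\widehat h$
that need not belong to $G$.
\begin{definition}
For $K\geq1$ and $\epsilon,\delta\in(0,1)$, the \textbf{sample complexity}
$N(K,\epsilon,\delta)$ is the smallest $n$ for which some rule using $n$
observations satisfies
\[
\PP\big(L(\widehat h)\leq L(g)+\epsilon\big)\geq1-\delta
\]
for every distribution of $(X,Y)$ and every $K$-admissible $g\in G$. The class
$G$ is \textbf{MAPE-learnable} if $N(K,\epsilon,\delta)$ is always finite.
\end{definition}
We also use an easier problem, with bounded noise and a well-specified class.
Let $N_0(K,\epsilon,\delta)$ be defined in the same way, except that the
guarantee is required only when $Y\sim_K g(X)$ almost surely and $g$ minimizes
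$L$ over all measurable functions. Clearly $N_0\leq N$. Our lower bounds are
proved for $N_0$ and our upper bounds for $N$.

\section{Two obstructions to MAPE learning}\label{sec:obstructions}
\subsection{Small targets that are not observed}
Let us start with affine models on the real line, without noise. If $X=0$ and
$Y=1$ almost surely, a successful rule with $\epsilon\leq1/2$ and $\delta=1/4$
has $\widehat h(0)\geq1/2$ with probability at least $3/4$. If $\widehat h$ is
affine, one of the events $\widehat h(1)\geq1/2$ and $\widehat h(-1)\geq1/2$,
say the first, has probability at least $3/8$. Move a mass $1/(10n)$ to the
point $(1,\eta)$. The model $1-(1-\eta)x$ has zero risk for the new
distribution. However, with probability at least $3/8-1/10>1/4$, the risk of the
rule is at least $(1/(2\eta)-1)/(10n)$, which is unbounded as $\eta\to0$.

Thus no rule with values in this class succeeds, whatever $n$. This excludes ERM
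and its regularized versions. The remedy is to predict a value near $0$, at a
loss of about $1$, wherever a very small target cannot be ruled out. The next
definition measures how often this is necessary.

\begin{definition}
A \textbf{$K$-star of size $s$} consists of points $x_1,\ldots,x_s$ and models
$g_0,g_1,\ldots,g_s\in G$ such that, for $1\leq i\leq s$,
\[
0<g_i(x_i)\leq\frac{g_0(x_i)}{s},\qquad
g_i(x_j)\sim_K g_0(x_j)\quad\text{for all }j\neq i.
\]
The \textbf{star index} $\sigma(K)\in\{1,2,\ldots,\infty\}$ is the supremum of
the sizes of the $K$-stars.
\end{definition}
The function $\sigma$ is nondecreasing. Stars come from binary classification:
the star number of Hanneke and Yang \cite{HY} governs active learning, and
related quantities govern learning with abstention or one-sided error
\cite{Kivinen,EW,HMVZ}. Here we allow a tolerance $K$, and we tie the depth of
the dips to their number. The reason is that a dip by a factor $s$ on a set of
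mass $1/s$ has an effect of order one on the MAPE.

The lower bounds use the fact, observed in \cite{MGLR}, that the best constant
under the MAPE need not be unique. For $0<a\leq b$, let
$Q_{a,b}=(a\delta_a+b\delta_b)/(a+b)$, where $\delta_a$ is the point mass at
$a$. If $Y$ has law $Q_{a,b}$, then for all $t\in\R$,
\begin{equation}\label{eq:twopoint}
\E\left(\frac{|t-Y|}{Y}\right)=\frac{|t-a|+|t-b|}{a+b}
=\frac{b-a}{a+b}+\frac{2\operatorname{dist}(t,[a,b])}{a+b}.
\end{equation}
Every $t\in[a,b]$ is optimal, and the last term is the excess risk of $t$.

\begin{prop}\label{prop:star}
For $K\geq1$ and $\epsilon\leq1/(16K^2)$,
\[
N_0(K^2,\epsilon,1/4)\geq\frac13\left\lfloor\frac{\sigma(K)}{4K}\right\rfloor .
\]
\end{prop}
\begin{proof}
Take a $K$-star of size $s\geq4K$ and let $m=\lfloor s/(4K)\rfloor$. Its points
are distinct because $s>K$. Under $P_0$, let $X$ be uniform on $x_1,\ldots,x_m$
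and let $Y$ have conditional law $Q_{g_0(X)/K,\,Kg_0(X)}$. For $1\leq i\leq m$,
define $P_i$ in the same way, except that $Y=g_i(x_i)$ when $X=x_i$. For each
$0\leq i\leq m$, we have $Y\sim_{K^2}g_i(X)$ under $P_i$, and $g_i$ is optimal
for $P_i$ by \eqref{eq:twopoint}.

Consider a successful rule using $n$ observations, and let $A_i$ be the event
$\widehat h(x_i)>g_0(x_i)/(2K)$. When $A_i$ fails, the conditional excess risk
at $x_i$ under $P_0$ is at least $1/(K^2+1)\geq8\epsilon$. Hence, with
probability at least $3/4$ under $P_0$, at least $7m/8$ of the events $A_i$
occur. Some $A_i$ therefore has probability at least $21/32$ under $P_0$.

The total variation distance between $P_0$ and $P_i$ is at most $1/m$, so this
event has probability at least $21/32-n/m$ under $P_i$. On $A_i$ we have
$\widehat h(x_i)/g_i(x_i)>s/(2K)\geq2m$, and the excess risk under $P_i$ is at
least $(2m-1)/m\geq1$. It follows that $21/32-n/m\leq1/4$, and thus $n\geq m/3$.
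\end{proof}

\subsection{Shattering on a relative scale}
The second obstruction is the familiar one. We express it through a
scale-sensitive Natarajan dimension, in the spirit of \cite{Simon}, applied to
the logarithms of the models.
\begin{definition}
Let $0<\gamma\leq1$. Points $x_1,\ldots,x_m$ are \textbf{$\gamma$-shattered} if
there are numbers $a_j>0$ and $b_j\geq e^{2\gamma}a_j$ such that, for every
$S\subset\{1,\ldots,m\}$, some $g_S\in G$ satisfies
\[
g_S(x_j)\in[b_j,e^\gamma b_j]\quad(j\in S),\qquad
g_S(x_j)\in[a_j,e^\gamma a_j]\quad(j\notin S).
\]
The supremum of such $m$ is denoted $D(\gamma)$.
\end{definition}
Shattered points are necessarily distinct. Notice that $D(\gamma)$ is at most
the pseudo-dimension of $G$, that is, the VC-dimension of the subgraphs
$\{(x,t):t\leq g(x)\}$.

\begin{prop}\label{prop:shatter}
For $0<\gamma\leq1$ and $\epsilon<\gamma/20$, we have
$N_0(e^\gamma,\epsilon,1/4)\geq D(\gamma)/2$.
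\end{prop}
\begin{proof}
Let $X$ be uniform on $m$ shattered points. Under $P_S$, let the law of $Y$
given $X=x_j$ be $Q_{b_j,e^\gamma b_j}$ if $j\in S$, and $Q_{a_j,e^\gamma a_j}$
otherwise. Then $g_S$ is optimal and $Y\sim_{e^\gamma}g_S(X)$.

Say that the rule guesses $j\in S$ when $\widehat h(x_j)>e^{-\gamma/2}b_j$, and
$j\notin S$ otherwise. By \eqref{eq:twopoint}, a wrong guess has conditional
excess risk at least
\[
\frac{2\min(1-e^{-\gamma/2},\,e^{3\gamma/2}-e^\gamma)}{1+e^\gamma}
\geq\frac\gamma5 .
\]
Draw $S$ uniformly and suppose that $n\leq m/2$. At least $m/2$ points are
unobserved. Given the sample, their memberships in $S$ are independent fair
bits. With probability at least $1/2$, half of them or more are guessed wrongly,
and the excess risk is at least $\gamma/20$. The rule therefore fails for some
$P_S$.
\end{proof}

\section{Clipping for the MAPE}\label{sec:clipping}
\subsection{Floors}
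Clipping at a constant level gives no protection against small targets. We clip
instead at a multiple of the smallest plausible value of the model at each
input. The \textbf{floor} of a subclass $F\subset G$ is
\[
\varphi_F(x)=\inf\{f(x): f\in F,\ f(x)>0\},
\]
with the convention $\inf\emptyset=0$. Given a floor $\varphi$ and a number
$\Lambda$, the \textbf{clipped version} of a function $h$ is
\[
[h]=\max\big(0,\min(h,\Lambda\varphi)\big).
\]
If $F$ contains an admissible model $g$, then $\varphi_F\leq g$ almost
everywhere, and every clipped function has loss at most $\Lambda W$. The price
is paid on the set where $\Lambda\varphi_F<g$. The next lemma shows that the
star index keeps this set small. Its second part parallels the bound of
\cite{HY} on the disagreement coefficient.

\begin{lemma}\label{lem:floor}
Let $A\geq1$, $\Lambda=\sigma(A)+1<\infty$ and $g\in G$. For a finite list $T$
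of points, let $B(T)$ be the set of all $x$ for which some $f\in G$ satisfies
\[
0<f(x)<g(x)/\Lambda\qquad\text{and}\qquad f(t)\sim_A g(t)\quad\text{for all }t\in T.
\]
\begin{enumerate}
\item Let $(X_i,\omega_i)_{i\leq m}$ be i.i.d., where $X_i$ has law $\mu$,
$\omega_i\in\{0,1\}$ and $\PP(\omega_i=1\mid X_i)\geq p>0$. If $T$ lists the
$X_i$ with $\omega_i=1$, then
\[
\E\,\mu(B(T))\leq\frac{\Lambda}{p(m+1)}.
\]
\item Suppose that $g>0$ almost everywhere, that $g\in F\subset G$, and that
$\mu(f\not\sim_A g)\leq\eta$ for all $f\in F$, where $\eta>0$. Then
$\mu(\Lambda\varphi_F<g)\leq4\Lambda\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Add an independent copy $(X_{m+1},\omega_{m+1})$. Call an index $i$ exposed if
$\omega_i=1$ and $X_i\in B(T_i)$, where $T_i$ lists the $X_j$ with $j\neq i$ and
$\omega_j=1$. Any $\Lambda$ exposed indices, with their functions $f$ and with
$g_0=g$, would form an $A$-star of size $\Lambda>\sigma(A)$. So fewer than
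$\Lambda$ indices are exposed. By exchangeability, the index $m+1$ is exposed
with probability at most $\Lambda/(m+1)$. This probability is at least
$p\,\E\mu(B(T))$, which proves the first part.

For the second part, take $m=\lfloor1/(2\eta)\rfloor$ and all $\omega_i=1$. If
$\Lambda\varphi_F(x)<g(x)$, some $f\in F$ has $0<f(x)<g(x)/\Lambda$. With
probability at least $1-m\eta\geq1/2$, this $f$ shows that $x\in B(T)$.
Integration over $x$ gives
$\frac12\mu(\Lambda\varphi_F<g)\leq\Lambda/(m+1)\leq2\Lambda\eta$.
\end{proof}

\subsection{A finite list of candidates}
For an arbitrary class, we do not rely on a uniform law of large numbers over
$G$. We replace $G$ by a finite list that contains a good approximation of $g$.
The combinatorial tool is a halving argument on the number of shattered
configurations, adapted from \cite{ABCH,AHHM}.

Let $q\geq1$ and $\Psi\subset\{0,\ldots,q,*\}^m$, where $*$ means undefined. A
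\textbf{cube} of $\Psi$ is a set $I\subset\{1,\ldots,m\}$ together with integers
$(a_i,b_i)_{i\in I}$ such that $a_i+2\leq b_i$ and every element of
$\prod_{i\in I}\{a_i,b_i\}$ is the restriction of a member of $\Psi$. Suppose
that the coordinates of some $\psi\in\Psi$ are revealed one at a time, and that
each must be predicted beforehand. A prediction $a$ of $\psi_t$ is a
\textbf{mistake} if $\psi_t\neq*$ and $|a-\psi_t|\geq2$.

\begin{lemma}\label{lem:halving}
If all the cubes of $\Psi$ have $|I|\leq D$, there is a deterministic strategy
that makes at most $D\log_2(mq^2+1)$ mistakes on every $\psi\in\Psi$.
\end{lemma}
\begin{proof}
For $\Phi\subset\Psi$, let $\nu(\Phi)$ be the number of cubes of $\Phi$. Then
$\nu(\Psi)\leq(mq^2+1)^D$. If $\Phi\neq\emptyset$, then $\nu(\Phi)\geq1$, because
of the cube with $I=\emptyset$.

Let $\Phi_{t,a}=\{\psi\in\Phi:\psi_t=a\}$ and let $a+2\leq b$. A cube of
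$\Phi_{t,a}$ or of $\Phi_{t,b}$ is a cube of $\Phi$ that does not use the
coordinate $t$. A cube of both yields a further cube of $\Phi$, obtained by
adding $t$ with the pair $(a,b)$. Therefore
\[
\nu(\Phi_{t,a})+\nu(\Phi_{t,b})\leq\nu(\Phi).
\]
Start with $\Phi=\Psi$. At step $t$, predict the smallest $a\in\{0,\ldots,q\}$
that maximizes $\nu(\Phi_{t,a})$. After a mistake, and only then, replace $\Phi$
by $\Phi_{t,\psi_t}$. The set $\Phi$ always contains $\psi$, and each mistake
divides $\nu(\Phi)$ by at least two.
\end{proof}

We know neither which observations have moderate noise, nor the values of $g$.
As in the reduction of \cite{HKLM}, we enumerate all the possibilities.

\begin{prop}\label{prop:list}
Let $K\geq1$ and $0<\gamma\leq1/10$. Assume that $\Lambda=\sigma(64K^4)+1$ and
$D=D(\gamma)$ are finite, and let $q=\lfloor\gamma^{-1}\log\Lambda\rfloor$. From
$2m$ observations, one can build a list $\mathcal{H}$ of at most $(2q+4)^m$
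positive functions such that, for every $K$-admissible $g\in G$,
\[
\E\min_{h\in\mathcal{H}}\mu(h\not\sim_{e^{2\gamma}}g)
\leq\frac{2\Lambda+D\log_2(mq^2+1)}{m}.
\]
\end{prop}
\begin{proof}
For each $J\subset\{1,\ldots,m\}$, let $\varphi_J$ be the floor of
\[
F_J=\{f\in G: f(X_i)\sim_{2K}Y_i\text{ for all }i\in J\}.
\]
Given $J$, define the level of $f\in G$ at $x$ by
\[
c_f(x)=
\begin{cases}
\left\lfloor\gamma^{-1}\log\big(f(x)/\varphi_J(x)\big)\right\rfloor
 &\text{if }0<\varphi_J(x)\leq f(x)\leq\Lambda\varphi_J(x),\\
*&\text{otherwise.}
\end{cases}
\]
For any points $z_1,\ldots,z_m$, a cube of
$\{(c_f(z_1),\ldots,c_f(z_m)):f\in G\}$ gives $\gamma$-shattered points. Lemma
\ref{lem:halving} therefore applies to this set of vectors.

Let $X'_1,\ldots,X'_m$ be the inputs of the last $m$ observations. For
$1\leq t\leq m$ and a word $w\in\{0,\ldots,q,*\}^{t-1}$, let $a(x)$ be the
prediction made at step $t$ by the strategy for the points
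\[
X'_1,\ldots,X'_{t-1},\,x,\,X'_{t+1},\ldots,X'_m,
\]
when the revealed coordinates are $w$. Put
$h_{J,w}(x)=\varphi_J(x)e^{\gamma(a(x)+1/2)}$ if $\varphi_J(x)>0$, and
$h_{J,w}(x)=1$ otherwise. The list $\mathcal{H}$ of these functions has at most
$2^m(q+2)^m$ elements.

Now take $J=\{i\leq m:Y_i\sim_{2K}g(X_i)\}$. Then $g\in F_J$, and every
$f\in F_J$ satisfies $f(X_i)\sim_{4K^2}g(X_i)$ for $i\in J$. By
\eqref{eq:noise}, the first part of Lemma \ref{lem:floor} applies with $p=3/4$
and $A=64K^4$. It gives
\[
\E\,\mu(c_g=*)=\E\,\mu(\Lambda\varphi_J<g)\leq2\Lambda/m.
\]
Let $w_t=(c_g(X'_1),\ldots,c_g(X'_{t-1}))$. If $c_g(x)\neq*$ and
$|a(x)-c_g(x)|\leq1$, then $h_{J,w_t}(x)\sim_{e^{2\gamma}}g(x)$. The point $X'_t$
has law $\mu$ and is independent of $h_{J,w_t}$. Hence
\[
\E\,\mu(h_{J,w_t}\not\sim_{e^{2\gamma}}g)\leq2\Lambda/m+\pi_t,
\]
where $\pi_t$ is the probability of a mistake at step $t$ when the strategy is
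run on $(c_g(X'_1),\ldots,c_g(X'_m))$. Lemma \ref{lem:halving} gives
$\sum_t\pi_t\leq D\log_2(mq^2+1)$. Averaging over $t$ completes the proof.
\end{proof}

\section{Learnability and the MAPE}\label{sec:learnability}
\subsection{Arbitrary classes}
We now prove that there is no obstruction other than those of Section
\ref{sec:obstructions}. A choice from the list by validation alone is unsafe,
because a candidate may have a huge risk on a set that no sample meets. We first
select a rough pilot estimate, use it to build a floor, and validate only after
clipping.

\begin{theorem}\label{thm:main}
For every class $G$, the following statements are equivalent:
\begin{enumerate}
\item $G$ is MAPE-learnable;
\item $N_0(K,\epsilon,1/4)<\infty$ for all $K\geq1$ and $\epsilon\in(0,1)$;
\item $\sigma(K)<\infty$ for all $K\geq1$, and $D(\gamma)<\infty$ for all
$\gamma\in(0,1]$.
\end{enumerate}
Moreover, with $\Lambda=\sigma(64K^4)+1$ and $D=D(\epsilon/(18K))$,
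\begin{equation}\label{eq:main}
N(K,\epsilon,\delta)\leq\left(\frac{2K\Lambda(D+1)}{\epsilon\delta}\right)^{C}.
\end{equation}
\end{theorem}
\begin{proof}
The first statement implies the second because $N_0\leq N$. The second implies
the third by Propositions \ref{prop:star} and \ref{prop:shatter}. It remains to
prove \eqref{eq:main} when $\Lambda$ and $D$ are finite. Set
\[
\gamma=\frac{\epsilon}{18K},\qquad
k=\left\lceil\frac{30K\Lambda}{\epsilon\delta}\right\rceil,\qquad
\eta=\frac{\delta}{40k},
\]
and let $g$ be $K$-admissible. The rule has four steps. Each uses fresh
observations and is analyzed conditionally on the success of the previous ones.

\emph{The list.} Apply Proposition \ref{prop:list} with the smallest $m$ for
which its bound is at most $\eta\delta/5$. With probability at least
$1-\delta/5$, some $h^*\in\mathcal{H}$ satisfies
$\mu(h^*\not\sim_{e^{2\gamma}}g)\leq\eta$.

\emph{The pilot.} We use pairwise comparisons of the type described in
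\cite{DL}. Let $b=2Ke^{2\gamma}$ and, for $h,h'\in\mathcal{H}$, let
\[
\Delta(h,h')=\E\left[\I_{h(X)\not\sim_{b^2}h'(X)}
\left(\I_{Y\sim_b h'(X)}-\I_{Y\sim_b h(X)}\right)\right]=-\Delta(h',h).
\]
Consider an input $x$ with $h(x)\not\sim_{b^2}h^*(x)$. The events
$Y\sim_b h^*(x)$ and $Y\sim_b h(x)$ are then disjoint. If also
$h^*(x)\sim_{e^{2\gamma}}g(x)$, the first has conditional probability at least
$3/4$ by \eqref{eq:noise}, and the difference of their probabilities is at least
$1/2$. In all cases this difference is at least $-1$. Therefore
\begin{equation}\label{eq:pilot}
\Delta(h,h^*)\geq\tfrac12\mu(h\not\sim_{b^2}h^*)-\tfrac32\eta
\qquad\text{for all }h\in\mathcal{H}.
\end{equation}
In particular, $\max_{h'}\Delta(h^*,h')\leq3\eta/2$.

By Hoeffding's inequality, $\lceil C\eta^{-2}\log(2|\mathcal{H}|/\delta)\rceil$
observations give empirical means $\widehat\Delta$ that are all within $\eta/4$
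of $\Delta$, with probability at least $1-\delta/5$. Let the pilot
$\widetilde h$ minimize $\max_{h'}\widehat\Delta(h,h')$ over $h\in\mathcal{H}$.
Then $\Delta(\widetilde h,h^*)\leq2\eta$, and \eqref{eq:pilot} gives
$\mu(\widetilde h\not\sim_{b^2}h^*)\leq7\eta$. Since
$b^2e^{2\gamma}=4K^2e^{6\gamma}\leq8K^2$, we obtain
\[
\mu(\widetilde h\not\sim_{8K^2}g)\leq8\eta .
\]

\emph{The floor.} Let $T$ be a list of $k$ fresh inputs, and let $\varphi$ be
the floor of
\[
F=\{f\in G: f(t)\sim_{8K^2}\widetilde h(t)\text{ for all }t\in T\}.
\]
With probability at least $1-8\eta k=1-\delta/5$, we have $g\in F$. On this
event, $\varphi\leq g$ almost everywhere and $\{\Lambda\varphi<g\}\subset B(T)$,
where $B(T)$ is defined with $A=64K^4$. Lemma \ref{lem:floor} with $p=1$ gives
$\E\mu(B(T))\leq\Lambda/k$. Hence, outside a further event of probability at
most $\delta/5$,
\[
\mu(\Lambda\varphi<g)\leq\frac{\epsilon}{6K}.
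\]

\emph{The selection.} Clip all the candidates at $\Lambda\varphi$. The quantity
$|[h^*]/g-1|$ is at most $e^{2\gamma}-1\leq3\gamma$ where
$h^*\sim_{e^{2\gamma}}g$ and $\Lambda\varphi\geq g$. It is at most $1$ where
$\Lambda\varphi<g$, and at most $\Lambda$ almost everywhere. By
\eqref{eq:excess},
\[
L([h^*])\leq L(g)+K\left(3\gamma+\frac{\epsilon}{6K}+\Lambda\eta\right)
\leq L(g)+\frac\epsilon2 .
\]
The loss of every clipped candidate has second moment at most $\Lambda^2K^2$.
Recall that, for a variable of variance at most $v^2$ and for $0<t\leq v$ and
$\beta\in(0,1)$, the median-of-means estimator based on
$\lceil Cv^2t^{-2}\log(2/\beta)\rceil$ observations is within $t$ of the mean
with probability at least $1-\beta$ \cite{LM}. Thus
$\lceil C\Lambda^2K^2\epsilon^{-2}\log(10|\mathcal{H}|/\delta)\rceil$
observations estimate all the clipped risks within $\epsilon/4$, with
probability at least $1-\delta/5$. The rule outputs the clipped candidate with
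the smallest estimate. Its risk is at most $L(g)+\epsilon$.

The five exceptional events have total probability at most $\delta$. Finally,
$k$, $1/\eta$, $q$, $m$ and $\log|\mathcal{H}|$ are all bounded by a fixed power
of $2K\Lambda(D+1)/(\epsilon\delta)$, and so is the number of observations.
\end{proof}
Together with Propositions \ref{prop:star} and \ref{prop:shatter}, the theorem
determines the sample complexity up to a polynomial and a change of the scales
$K$ and $\epsilon$. It also shows that misspecification and heavy-tailed
relative noise do not change which classes are learnable.

\subsection{Classes with finite VC-dimension}
When $G$ has finite pseudo-dimension, a simpler rule suffices, and the
dependence on the star index becomes nearly linear. We use the relative
deviation inequalities of Vapnik and Chervonenkis, in the following form.
\begin{lemma}[see Theorem 5.1 in \cite{BBL}]\label{lem:vc}
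Let $P_n$ be the empirical measure of $n$ independent observations from $P$.
Consider a class of sets with at most $S$ traces on any $2n$ points, and let
$\beta\geq4\log(128S)/n$. With probability at least $15/16$, every set $U$ of
the class satisfies
\[
P(U)-P_n(U)\leq\sqrt{\beta P(U)},\qquad P_n(U)-P(U)\leq\sqrt{\beta P_n(U)}.
\]
\end{lemma}

Let $V\geq1$ bound the pseudo-dimension of $G$, and let $n\geq2$. Put
$\Lambda=\sigma(4K^2)+1$ and $\beta=C_0V\log(n)/n$, with $C_0$ large. For
$f,f'\in G$, define
\[
U(f,f')=\{(x,y): f(x)\not\sim_{4K^2}f'(x),\ y\not\sim_{2K}f(x)\}.
\]
\textbf{Clipped ERM} uses $2n$ observations. From the empirical measure $P_n$ of
the first half, it computes the floor $\varphi$ of
\[
F=\{f\in G: P_n(U(f,f'))\leq P_n(U(f',f))+6\beta\text{ for all }f'\in G\}.
\]
It then minimizes the empirical MAPE $\widehat L$ of the second half, up to
$1/n$, over $\{[f]:f\in G\}\cup\{0\}$.

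\begin{theorem}\label{thm:erm}
Let $\epsilon_n=C\sqrt{K^3\Lambda V\log^3(n)/n}$. If $\epsilon_n\leq1$ and
$g\in G$ is $K$-admissible, then clipped ERM satisfies
$L(\widehat h)\leq L(g)+\epsilon_n$ with probability at least $3/4$.
\end{theorem}
\begin{proof}
We first study the floor. As $g$ is fixed, each of the sets $U(f,g)$ and
$U(g,f)$ is determined by four comparisons of $f(x)$ with fixed functions of
$(x,y)$. By Sauer's lemma, these sets have at most $2(2n+1)^{4V}$ traces on $2n$
points. Lemma \ref{lem:vc} and the inequality $\sqrt{\beta p}\leq0.1p+2.5\beta$
show that, with probability at least $15/16$, all of them satisfy
\[
0.9P(U)-2.5\beta\leq P_n(U)\leq(P(U)+2.5\beta)/0.9.
\]
Let $r_f=\mu(f\not\sim_{4K^2}g)$. By \eqref{eq:noise},
$P(U(f,g))\geq3r_f/4$ and $P(U(g,f))\leq r_f/4$. Hence
\[
P_n(U(f,g))-P_n(U(g,f))\geq r_f/3-6\beta\qquad\text{for all }f\in G.
\]
This shows both that $g\in F$ and that $r_f\leq36\beta$ for every $f\in F$. The
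second part of Lemma \ref{lem:floor} and \eqref{eq:excess} now give
\begin{equation}\label{eq:bias}
\varphi\leq g\quad\text{almost everywhere},\qquad
L([g])\leq L(g)+144K\Lambda\beta .
\end{equation}

We next condition on the first half of the sample. Let $h$ be a clipped model or
$0$, let $\ell_h=|h(X)/Y-1|$, and let $M_h=\E\ell_h^2$. Since
$0\leq h\leq\Lambda g$, admissibility and \eqref{eq:noise} give
\[
M_h\leq1+K^2\Lambda\,\E\frac{h(X)}{g(X)}
\leq1+K^3\Lambda\,\E\frac{h(X)}{Y}\leq2K^3\Lambda(1+L(h)).
\]
Clipping is nondecreasing at each input, so it does not increase the
pseudo-dimension. The sets $\{\ell_h\geq j/n\}$, for $1\leq j\leq n^2$, thus
have at most $n^2((2n+1)^{2V}+1)$ traces on $2n$ points. Moreover,
\[
\ell_h-\frac{1+\ell_h^2}{n}\leq\frac1n\sum_{j=1}^{n^2}\I_{\ell_h\geq j/n}\leq\ell_h,
\qquad P(\ell_h\geq j/n)\leq\frac{M_hn^2}{j^2}.
\]
By Lemma \ref{lem:vc}, with probability at least $15/16$, all these $h$ satisfy
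\begin{equation}\label{eq:deviation}
L(h)-\widehat L(h)\leq\frac{1+M_h}{n}+\sqrt{\beta M_h}\,(1+2\log n)
\leq\frac{\epsilon_n}{12}(1+L(h)).
\end{equation}
The last inequality holds for $C$ large enough, because $\epsilon_n\leq1$.

As $\widehat L(0)=1$, we have $\widehat L(\widehat h)\leq2$. The risk of
$\widehat h$ is finite, so \eqref{eq:deviation} gives $L(\widehat h)\leq5$, and
then $L(\widehat h)\leq\widehat L(\widehat h)+\epsilon_n/2$. Finally,
$\ell_{[g]}\leq W$, and Chebyshev's inequality gives
$\widehat L([g])\leq L([g])+4K/\sqrt n$ with probability at least $15/16$. With
\eqref{eq:bias}, we conclude that
\[
L(\widehat h)\leq L(g)+144K\Lambda\beta+\frac{4K}{\sqrt n}+\frac1n+\frac{\epsilon_n}{2}
\leq L(g)+\epsilon_n
\]
with probability at least $13/16$.
\end{proof}
If all the models take their values in $[Y_L,Y_U]$, then
$\sigma(K)\leq Y_U/Y_L$. A lower bound on the values is thus one way of
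controlling the star index. Proposition \ref{prop:star} and Theorem
\ref{thm:erm} show that, for a class of finite pseudo-dimension, the ratio
$Y_U/Y_L$ can be removed from the guarantees exactly when the star index stays
bounded as this ratio grows.

\section{MAPE generalized linear regression}\label{sec:glm}
Positive targets are commonly modeled through an affine function
$u(x)=\langle w,x\rangle+b$ on $\R^d$ and a link function. We consider the
identity, logarithmic and inverse links, that is, the classes
\[
G_{\rm id}=\{u\},\qquad G_{\log}=\{e^{u}\},\qquad G_{\rm inv}=\{1/u\},
\]
where $1/u$ is replaced by $0$ when $u\leq0$. Each has pseudo-dimension of order
$d$. Their star indices, denoted $\sigma_{\rm id}$, $\sigma_{\log}$ and
$\sigma_{\rm inv}$, are very different.

\subsection{Star indices}
We need two standard facts. First, for $\alpha>0$ and
$s\leq e^{\alpha^2d/4}$, there are unit vectors $x_1,\ldots,x_s\in\R^d$ with
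\begin{equation}\label{eq:code}
|\langle x_i,x_j\rangle|\leq\alpha\qquad(i\neq j).
\end{equation}
Indeed, for independent uniform vectors in $\{\pm d^{-1/2}\}^d$, each pair fails
with probability at most $2e^{-\alpha^2d/2}$, and there are fewer than $s^2/2$
pairs.

Second, every real square matrix satisfies
$(\operatorname{tr}M)^2\leq\operatorname{rank}(M)\sum_{i,j}M_{ij}^2$. So if $M$
has size $s$, unit diagonal, and other entries bounded by $\alpha$ in absolute
value, then
\begin{equation}\label{eq:rank}
\operatorname{rank}(M)\geq\frac{1}{1/s+\alpha^2}.
\end{equation}
The application of \eqref{eq:rank} to entrywise powers in the proof below is
Alon's argument \cite{Alon}.

\begin{prop}\label{prop:glm}
For $K>1$,
\begin{align}
\big\lfloor e^{(1-1/K)^2d/4}\big\rfloor&\leq\sigma_{\rm id}(K)\leq(1+4K^2)^{d+1},
\label{eq:id}\\
\big\lfloor e^{(d\log^2(K)/4)^{1/3}}\big\rfloor&\leq\sigma_{\log}(K)
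\leq K^4e^{(18d\log(9d)\log^2K)^{1/3}},\label{eq:log}\\
d&\leq\sigma_{\rm inv}(K)\leq d+1+K^2,\label{eq:inv}
\end{align}
where the upper bound in \eqref{eq:log} assumes $K\geq e$.
\end{prop}
\begin{proof}
All the stars that we construct have $g_0=1$.

\emph{Identity link.} Use \eqref{eq:code} with $\alpha=1-1/K$, and let
$g_i(x)=1-(1-1/s)\langle x_i,x\rangle$. Then $g_i(x_i)=1/s$, and
$g_i(x_j)\in[1-\alpha,1+\alpha]\subset[1/K,K]$ for $j\neq i$.

Conversely, take a $K$-star, which we may assume to have size $s\geq2K$. The $s$
vectors $(g_i(x_j)/g_0(x_j))_{j\leq s}$ lie in a space of dimension at most
$d+1$ and have supremum norm at most $K$. Their mutual distances are at least
$1/K-1/s\geq1/(2K)$. A comparison of volumes gives $s\leq(1+4K^2)^{d+1}$.

\emph{Logarithmic link.} If $s\geq2$ and $\log^3s\leq d\log^2(K)/4$, then
\eqref{eq:code} is available with $\alpha=\log K/\log s$. The models
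$g_i(x)=s^{-\langle x_i,x\rangle}$ form a $K$-star.

Conversely, take a $K$-star of size $s\geq K^4$ with $K\geq e$, and put
$\alpha=\log K/\log s\leq1/4$. The matrix with entries
$\log(g_0(x_j)/g_i(x_j))$ has rank at most $d+1$. Dividing each row by its
diagonal entry gives a matrix $M$ with unit diagonal and other entries bounded
by $\alpha$. Let
\[
t=\left\lfloor\frac{\log s}{\log\alpha^{-2}}\right\rfloor .
\]
We have $t\geq1$, because $\alpha^{-2}\leq\log^2s\leq s$. We also have
$\alpha^{2t}\geq1/s$. The matrix $(M_{ij}^t)$ has rank at most
$\binom{d+t}{t}$, the number of monomials of degree $t$ in $d+1$ variables. By
\eqref{eq:rank},
\[
\frac{\alpha^{-2t}}{2}\leq\binom{d+t}{t}\leq e^t\left(1+\frac dt\right)^t .
\]
Hence $d/t\geq\alpha^{-2}/(2e)-1\geq\alpha^{-2}/9$. This gives
$t\leq9d\alpha^2$ and $\alpha^{-2}\leq9d$. Therefore
\[
\log s\leq2t\log\alpha^{-2}\leq18d\alpha^2\log(9d),
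\]
that is, $\log^3s\leq18d\log(9d)\log^2K$.

\emph{Inverse link.} The canonical basis $x_1,\ldots,x_d$ and the models
$g_i(x)=1/(1+(d-1)\langle x_i,x\rangle)$ form a star of size $d$. Conversely,
for a $K$-star of size $s$, the matrix with entries $g_0(x_j)/g_i(x_j)$ has rank
at most $d+1$. After normalizing its rows, we can apply \eqref{eq:rank} with
$\alpha=K/s$. This gives $d+1\geq s^2/(s+K^2)\geq s-K^2$.
\end{proof}
The volume argument applies to any finite-dimensional vector space of functions.
Polynomials of bounded degree and splines with fixed knots are therefore
MAPE-learnable.

\subsection{Sample complexities}
\begin{theorem}\label{thm:glm}
Fix $K>1$ and $0<\epsilon\leq1/32$, and let $n_d$ denote either
$N(K,\epsilon,1/4)$ or $N_0(K,\epsilon,1/4)$. There are $c_1,c_2>0$, depending
only on $K$ and $\epsilon$, such that for all large $d$,
\begin{align*}
e^{c_1d}&\leq n_d\leq e^{c_2d}&&\text{for }G_{\rm id},\\
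e^{c_1d^{1/3}}&\leq n_d\leq e^{c_2(d\log d)^{1/3}}&&\text{for }G_{\log},\\
c_1d&\leq n_d\leq c_2d^2\log^3d&&\text{for }G_{\rm inv}.
\end{align*}
\end{theorem}
\begin{proof}
For the lower bounds, apply Propositions \ref{prop:star} and \ref{prop:glm} with
the tolerance $\sqrt{\min(K,2)}$, and notice that $N_0$ is nondecreasing in its
first argument. For the upper bounds, apply Theorem \ref{thm:erm} with $V$ of
order $d$, and Proposition \ref{prop:glm} with the tolerance $4K^2\geq e$.
\end{proof}
For instance, every rule for linear regression under the MAPE needs
exponentially many observations in the worst case. This remains true when the
optimal predictor is affine and every target lies within one percent of it.

\subsection{Classes that cannot be learned}
Several small classes have an infinite star index. In the first three examples,
$g_0=1$ and $s\geq2$ is arbitrary.
\begin{itemize}
\item \emph{One hidden neuron.} Let $x_1,\ldots,x_s$ be equally spaced on the
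unit circle and let $\rho=\cos(2\pi/s)$. The models
\[
g_i(x)=1-\frac{1-1/s}{1-\rho}\max(0,\langle x_i,x\rangle-\rho)
\]
form a $1$-star. Networks with one rectified linear hidden unit and two inputs
are thus not MAPE-learnable, even without noise.
\item \emph{Regression trees.} A tree with three leaves on the line can take the
value $1/s$ near one point and $1$ elsewhere, so $\sigma(1)=\infty$. If the
values are restricted to $[Y_L,Y_U]$, then $\sigma(K)=\lfloor Y_U/Y_L\rfloor$.
For fixed $K$ and small fixed $\epsilon$, the sample complexity is then of order
$Y_U/Y_L$, up to logarithmic factors.
\item \emph{Sums of two log-linear models.} Let $r=\log(2s)$, $M=2r$ and
$x_j=(M^j,M^{-j})\in\R^2$. The model
$g_i(u,v)=\exp(-rM^{-i}u)+\exp(-rM^iv)$ equals $1/s$ at $x_i$ and lies in
$[e^{-1/2},2]$ at the other points. Hence $\sigma(2)=\infty$, and learnability
is not preserved by sums.
\item \emph{Kernel models.} A strictly positive definite kernel on an infinite
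set interpolates any finite collection of values. Stars are invariant under a
common rescaling of their models. Every ball of positive radius around $0$ in
the associated Hilbert space therefore has $\sigma(1)=\infty$.
\end{itemize}
The first two classes have finite pseudo-dimension. In the other direction, the
class of all functions from an infinite set to $[1,2]$ has $\sigma(K)\leq2$ and
$D(\gamma)=\infty$ for small $\gamma$. Neither of the two conditions in Theorem
\ref{thm:main} implies the other.

\section{Conclusion}
Distribution-free learning under the MAPE is possible without any bound on the
target exactly when the star index and the relative shattering dimension are
finite. Whenever it is possible, it is achieved by clipping at a multiple of the
lower envelope of the plausible models. The VC-dimension alone does not predict
the difficulty: classes of comparable dimension can require polynomially many
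observations, exponentially many, or admit no guarantee at all.

Several questions remain. The bounds for the logarithmic link differ by a factor
$(\log d)^{1/3}$ in the exponent, which comes from the logarithmic gap in the
rank estimate of \cite{Alon}. Our rules use the noise level $K$ and are not
designed to be computationally efficient. Finally, the lower bounds for the
identity and logarithmic links use relative noise whose law depends on the
input. It would be useful to characterize learnability when the noise is
independent of the input.

\begin{thebibliography}{99}
\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler,
Scale-sensitive dimensions, uniform convergence, and learnability, J. ACM 44
(1997) 615--631.

\bibitem{BLW} P. L. Bartlett, P. M. Long, R. C. Williamson, Fat-shattering and
the learnability of real-valued functions, J. Comput. Syst. Sci. 52 (1996)
434--452.

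\bibitem{MGLR} A. de Myttenaere, B. Golden, B. Le Grand, F. Rossi, Mean Absolute
Percentage Error for regression models, Neurocomputing 192 (2016) 38--48.

\bibitem{CGM} C. Cortes, S. Greenberg, M. Mohri, Relative deviation learning
bounds and generalization with unbounded loss functions, Ann. Math. Artif.
Intell. 85 (2019) 45--70.

\bibitem{Mendelson} S. Mendelson, Learning without concentration, J. ACM 62
(2015), article 21.

\bibitem{GM} P. D. Gr\"unwald, N. A. Mehta, Fast rates for general unbounded
loss functions: from ERM to generalized Bayes, J. Mach. Learn. Res. 21 (2020)
1--80.

\bibitem{MVZ} J. Mourtada, T. Va\v{s}kevi\v{c}ius, N. Zhivotovskiy,
Distribution-free robust linear regression, Math. Stat. Learn. 4 (2021)
253--292.

\bibitem{AHKKV} I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, G. Velegkas,
Optimal learners for realizable regression: PAC learning and online learning,
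in: NeurIPS, 2023.

\bibitem{THK} D. Tsir Cohen, S. Hanneke, A. Kontorovich, Realizable
Bayes-consistency for general metric losses, in: ICML, 2026, arXiv:2605.03823.

\bibitem{CGLY} K. Chen, S. Guo, Y. Lin, Z. Ying, Least absolute relative error
estimation, J. Amer. Statist. Assoc. 105 (2010) 1104--1112.

\bibitem{HC} L. Helgerth, A. Christmann, Ratio-based loss functions,
arXiv:2605.05808, 2026.

\bibitem{BH} M.-F. Balcan, N. J. A. Harvey, Learning submodular functions, in:
STOC, 2011.

\bibitem{HY} S. Hanneke, L. Yang, Minimax analysis of active learning, J. Mach.
Learn. Res. 16 (2015) 3487--3602.

\bibitem{Kivinen} J. Kivinen, Learning reliably and with one-sided error, Math.
Systems Theory 28 (1995) 141--172.

\bibitem{EW} R. El-Yaniv, Y. Wiener, On the foundations of noise-free selective
classification, J. Mach. Learn. Res. 11 (2010) 1605--1641.

\bibitem{HMVZ} S. Hanneke, A. Mehrotra, G. Velegkas, M. Zampetakis, What is
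learnable in Valiant's theory of the learnable?, arXiv:2605.13840, 2026.

\bibitem{Simon} H. U. Simon, Bounds on the number of examples needed for
learning functions, SIAM J. Comput. 26 (1997) 751--763.

\bibitem{AHHM} N. Alon, S. Hanneke, R. Holzman, S. Moran, A theory of PAC
learnability of partial concept classes, in: FOCS, 2021.

\bibitem{HKLM} M. Hopkins, D. M. Kane, S. Lovett, G. Mahajan, Realizable
learning is all you need, in: COLT, 2022.

\bibitem{DL} L. Devroye, G. Lugosi, Combinatorial Methods in Density Estimation,
Springer, 2001.

\bibitem{LM} G. Lugosi, S. Mendelson, Mean estimation and regression under
heavy-tailed distributions: a survey, Found. Comput. Math. 19 (2019)
1145--1190.

\bibitem{BBL} S. Boucheron, O. Bousquet, G. Lugosi, Theory of classification: a
survey of some recent advances, ESAIM Probab. Stat. 9 (2005) 323--375.

\bibitem{Alon} N. Alon, Perturbed identity matrices have high rank: proof and
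applications, Combin. Probab. Comput. 18 (2009) 3--15.
\end{thebibliography}

\end{document}
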